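# Minimax Entrywise Estimation of Sparse Spectral Precision Matrices for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entries of the spectral precision matrix measure conditional linear association between the components of a stationary time series. We determine how accurately they can be estimated, simultaneously over all entries and frequencies. We assume only that the spectrum is bounded above and below and that the cumulative physical dependence of each component decays polynomially with exponent $\beta$. Let $d$ and $M$ bound the number of nonzero entries and the $\ell_1$ norm of a column, and put $r=\{\log(np)/n\}^{\beta/(2\beta+1)}$. We show that the minimax rate in the elementwise maximum norm is
$$M^{1/(2\beta+1)}r+M\sqrt{\log(np)/n}+\min(dr^2,Mr),$$
up to a logarithmic factor in the middle term. For Gaussian processes the middle term is absent and the rate is exact. The rate is attained by iterative thresholding followed by a bias correction at a second, data-driven bandwidth. The procedure needs no irrepresentability condition and no knowledge of $d$ or $M$. Up to logarithms, it is consistent once $n\gg d^{1+1/(2\beta)}$, which is also necessary. The existing guarantee under this dependence condition requires $n\gtrsim d^{2+1/\beta}$.

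## 1. Introduction

Second-order dependence in a stationary vector time series is described, frequency by frequency, by its spectral density matrix $f(\omega)$. Estimation in fixed dimension is classical (Brillinger, 1981). For growing dimension, entrywise error bounds were obtained by Sun et al. (2018), Fiecas et al. (2019) and Zhang and Wu (2021).

Conditional relationships, however, are encoded in the inverse $\Theta(\omega)=f(\omega)^{-1}$. Its entries determine the partial coherences, and its zeros define the graphical model of Dahlhaus (2000). Both are read from individual entries, so the elementwise maximum norm is the relevant loss.

Fiecas et al. (2019) estimated $\Theta(\omega)$ by constrained $\ell_1$ minimization under geometric dependence. Their bounds are quadratic in the largest column $\ell_1$ norm $M$. Deb, Kuceyeski and Basu (2024) studied a complex graphical lasso. Debiased procedures were developed by Krampe and Paparoditis (2022) and by Deb, Kim and Basu (2026). The latter treat a fixed frequency and assume Gaussianity, irrepresentability and summability of the autocovariances in spectral norm.

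The closest work is Wang, Shen and Zhou (2026), whose dependence condition we adopt. It is imposed on one component at a time and allows nonlinear processes with polynomially decaying dependence. Their main theorem bounds the entrywise error of the Spectral Graphical Lasso (SGLASSO), uniformly in frequency, by a multiple of $\phi_\Xi\Delta_f$. Here $\Delta_f$ bounds the entrywise error of a smoothed periodogram. The theorem requires irrepresentability and $d\phi_{\mathcal S}^3\phi_\Xi^2\Delta_f\lesssim1$. The matrix norms $\phi_{\mathcal S}$ and $\phi_\Xi$ can be of order $\sqrt d$ and $d$ even when $f$ is well conditioned.

For independent Gaussian data, Ren et al. (2015) showed that such factors are avoidable and that the entrywise minimax rate is $\sqrt{\log p/n}+d\log p/n$. That result does not transfer directly. A componentwise dependence condition gives only weak control of the linear combinations $\Theta(\omega)X_t$, which drive the error.

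We make three contributions. First, we bound bilinear forms of a spectral density estimator. The bias is linear, rather than quadratic, in the $\ell_1$ norms of the two vectors, and the bandwidth-dependent part of the fluctuation is free of these norms. Second, we construct an estimator of $\Theta(\omega)$ that attains the rate in the abstract without irrepresentability, under a scaling condition that is optimal up to logarithms. For $\beta=1$ and the matrices of Example 3.1, and ignoring logarithms, this replaces the bound $dn^{-1/3}$, valid for $d\ll n^{2/27}$, by $d^{1/6}n^{-1/3}+dn^{-2/3}$, valid for $d\ll n^{2/3}$. Third, we prove that all three terms of the rate are necessary. In particular, the factor $M^{1/(2\beta+1)}$ is unavoidable even for Gaussian processes.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material at the end of the paper.

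For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm, and for scalar random variables it is the $L^q$ norm. For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the elementwise maximum, Frobenius, spectral, maximum column-sum and maximum row-sum norms. A star denotes the conjugate transpose, and $e_j$ is the $j$th coordinate vector. Constants $c,C$ may change between occurrences. They depend only on the constants in Assumptions 3.1 and 3.2 and on the fixed numbers $\gamma$, $c_\tau$ and $\varrho$ introduced below.

## 2. Methodology

### 2.1. Block Estimator of the Spectral Density

We observe $X_1,\dots,X_n$, $n\ge3$, from a centered stationary process in $\mathbb R^p$. Write
$$\Gamma(l)=\mathbb E X_{t+l}X_t^\top,\qquad f(\omega)=\frac1{2\pi}\sum_{l\in\mathbb Z}\Gamma(l)e^{-\mathrm il\omega},\qquad S_I=\sum_{t\in I}X_te^{-\mathrm it\omega}.$$
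Take a segment of $N$ consecutive times and a block length $m\le N/8$ that is a power of two. Place consecutive blocks $I_0,\dots,I_{K+1}$ of length $m$ in the segment, where $K=\lfloor N/m\rfloor-2$. With $J_i=I_{i-1}\cup I_i\cup I_{i+1}$, define
$$\hat f(\omega)=\frac1{4\pi Km}\sum_{i=1}^K\bigl(S_{I_i}S_{J_i}^*+S_{J_i}S_{I_i}^*\bigr).\tag{1}$$
Counting pairs of times at each lag gives $\mathbb E\hat f=V_mf$, where $V_m$ multiplies the $l$th Fourier coefficient by $\min\{1,(2-|l|/m)_+\}$. This is the de la Vallée Poussin window, used in spectral estimation by Politis and Romano (1995). Its kernel is twice one Fejér kernel minus another, so it is real and has $L^1$ norm at most 3.

### 2.2. Two-Bandwidth Estimator for Spectral Precision Matrices

The procedure uses the constants $\beta,\vartheta,\Lambda_{\min},\Lambda_{\max}$ of Section 3. Set
$$L=\log(np),\qquad r=(L/n)^{\beta/(2\beta+1)},\qquad a=\vartheta+\tfrac52,\qquad\kappa=a(2\beta+3+1/\beta),$$
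and let $\mu=1\vee\Lambda_{\min}^{-1}$ and $\bar M=r^{-1}L^{-\kappa}$. For $B\ge1$, let $m(B)$ be the smallest power of two that is at least $(B^2n/L)^{1/(2\beta+1)}$.

Let $\Pi$ be the Euclidean projection onto
$$\mathcal C=\{v\in\mathbb C^p:\ \|v\|_2\le\mu,\ \|v\|_1\le\bar M\}.$$
Let $\operatorname{soft}_\lambda(z)=z(1-\lambda/|z|)_+$, applied coordinatewise. The basic threshold is $\tau=c_\tau r$ for a constant $c_\tau$.

Put $T=\lceil2(\Lambda_{\max}/\Lambda_{\min})\log n\rceil$, $w_\nu=T-\nu+1$ for $\nu\le T$, and $w_{T+1}=1$. Choose $T+1$ segments in chronological order. The $\nu$th has length $N_\nu=\lfloor n/(8w_\nu^2)\rfloor$ and is preceded by an unused gap of the same length. Together they occupy fewer than $n$ time points.

**Algorithm 1.** At each point of a regular grid in $[-\pi,\pi]$ with mesh $n^{-2-2/\beta}$, carry out the following steps.

1. For $\nu\le T$, compute $\hat f_\nu$ from segment $\nu$ with block length $m(1)$.
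2. For each $j$, start from $v_0=0$ and iterate
$$v_\nu=\Pi\operatorname{soft}_{2w_\nu\tau}\bigl\{v_{\nu-1}-\Lambda_{\max}^{-1}(\hat f_\nu v_{\nu-1}-e_j)\bigr\},\qquad\nu=1,\dots,T.\tag{2}$$
Let $P$ be the matrix whose $j$th column is $\hat\theta_j=v_T$.
3. Put $\hat M=1\vee\|P\|_1$. Compute $\hat f_{T+1}$ from the last segment with block length $m(\hat M)$.
4. Return $\hat\Theta=P+P^*-P^*\hat f_{T+1}P$.

At any other frequency, use the output at the nearest grid point. We also write $\check\Theta$ for a Hermitian matrix nearest to $P$ in $\|\cdot\|_1$.

Step 2 is iterative soft thresholding (Daubechies, Defrise and De Mol, 2004), with fresh data at each iteration as in Balakrishnan, Wainwright and Yu (2017). Step 4 is the correction of Janková and van de Geer (2015). The two steps use different block lengths. In Step 2, the part of the smoothing bias that grows with $M$ is controlled in Euclidean norm, and it reaches $\hat\Theta$ only after being squared. In Step 4 the bias enters linearly, so longer blocks are needed.

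## 3. Theoretical Results

Let $X_t=G(\dots,\varepsilon_{t-1},\varepsilon_t)$ with i.i.d. innovations. For a function $W$ of the innovations and $F\subseteq\mathbb Z$, let $W^F$ be its value when the $\varepsilon_k$, $k\in F$, are replaced by independent copies. The physical dependence measure of Wu (2005) is $\delta_{t,q,j}=\|X_{t,j}-X_{t,j}^{\{0\}}\|_q$.

**Assumption 3.1.** For fixed $\beta,\mathcal K>0$ and $\vartheta\ge0$,
$$\sum_{t\ge l}\delta_{t,q,j}\le\mathcal Kq^\vartheta(l+1)^{-\beta}\qquad\text{for all }l\ge0,\ q\ge2,\ j\le p.$$

**Assumption 3.2.** The eigenvalues of every $f(\omega)$ lie in a fixed interval $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$.

These are Assumptions 3.1 and 3.3 of Wang, Shen and Zhou (2026). We begin with the estimator (1).

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and fix $\omega$, $\gamma>0$ and a segment of length $N\le n$.*

*(i) We have $\mathbb E\hat f-f=U+U^*$, where $U$ does not depend on the segment and each row of $U$ has Euclidean norm at most $Cm^{-\beta}$.*

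*(ii) Let $u,v\in\mathbb C^p$ be deterministic, with $\|u\|_2,\|v\|_2\le\mu$, $\|u\|_1\le A$ and $\|v\|_1\le B$, where*
$$1\le A\le B\le m^\beta L^{-\kappa},\qquad m+B^2\le NL^{-4a-1}.\tag{3}$$
*Then, with probability at least $1-(np)^{-\gamma}$,*
$$|u^*(\hat f-\mathbb E\hat f)v|\le C\bigl(\sqrt m+L^aA\bigr)\sqrt{L/N}.\tag{4}$$
*For a Gaussian process, the term $L^aA$ may be deleted.*

**Remark 3.1.** A bound on $\|\hat f-f\|_{\max}$ alone would multiply both the bias and the fluctuation by $AB$. Here the bias is $O(Bm^{-\beta})$, and (4) involves only the smaller of the two $\ell_1$ bounds.

We now turn to the precision matrix. Let $d$ be the largest number of nonzero entries in a column of $\Theta(\omega)$, and $s$ the number of its nonzero off-diagonal entries, both maximized over $\omega$. Put $M=1\vee\sup_\omega\|\Theta(\omega)\|_1$. Assumption 3.2 gives $M\le\mu\sqrt d$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold and fix $\gamma>0$. Let $c_\tau$ be a sufficiently large constant, let $n$ exceed a sufficiently large constant, and suppose that*
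$$MrL^\kappa\le1.\tag{5}$$
*Then, with probability at least $1-n^{-\gamma}$,*
$$\sup_\omega\|\hat\Theta(\omega)-\Theta(\omega)\|_{\max}\le C\Bigl\{M^{1/(2\beta+1)}r+L^aM\sqrt{L/n}+\min(dr^2,Mr)\Bigr\},\tag{6}$$
$$\sup_\omega\|P(\omega)-\Theta(\omega)\|_F\le C\sqrt{p+s}\;r,\qquad\sup_\omega\|\check\Theta(\omega)-\Theta(\omega)\|_2\le Cdr.\tag{7}$$
*For a Gaussian process, the middle term of (6) may be deleted.*

**Remark 3.2.** We compare this with Theorem 3.2 of Wang, Shen and Zhou (2026). Let $\mathcal S$ and $\mathcal T$ be the real $2p\times2p$ representations of $f$ and $\Theta$. Let $\mathcal A$ be the support of $\mathcal T$, put $\Xi=\mathcal S\otimes\mathcal S$, and set
$$\phi_{\mathcal S}=1\vee\sup_\omega\|\mathcal S\|_\infty,\qquad\phi_\Xi=1\vee\sup_\omega\|\Xi_{\mathcal{AA}}^{-1}\|_\infty.$$
They assume irrepresentability, $\|\Xi_{\mathcal A^c\mathcal A}\Xi_{\mathcal{AA}}^{-1}\|_\infty\le1-\alpha$, together with $d\phi_{\mathcal S}^3\phi_\Xi^2\Delta_f\lesssim1$. Their three bounds are $\phi_\Xi\Delta_f$ multiplied by $1$, $\sqrt{p+s}$ and $d$, and $\Delta_f\gtrsim r$ for every bandwidth. Thus (7) removes $\phi_\Xi$ from the last two.

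Under (5) we have $L^a\sqrt{L/n}\le r$, so (6) is always $O(Mr)$. Section S5 shows that $M\le\phi_{\mathcal S}\phi_\Xi$. It also shows that $M\le C\phi_\Xi$ under irrepresentability if each $f(\omega)$ has equal diagonal entries. Hence (6) is never of larger order than their bound when the diagonal entries are equal or $\phi_{\mathcal S}$ is bounded.

Their scaling condition implies $M^4r\lesssim1$. It therefore implies (5) for large $n$ whenever $\log p\le n^c$ with $c$ small enough.

**Example 3.1.** Let $\Theta/(2\pi)$ be block diagonal with blocks $I+H/(2\sqrt d)$, where $H$ is a symmetric $d\times d$ Hadamard matrix. The inverse of a block is $\frac43\{I-H/(2\sqrt d)\}$. Irrepresentability holds with $\alpha=1$, while $M\asymp\phi_{\mathcal S}\asymp\sqrt d$ and $\phi_\Xi\asymp d$. The SGLASSO bound is $d\Delta_f$ and requires $d^{9/2}\Delta_f\lesssim1$. For $\beta\le1$ and $p$ polynomial in $n$, bound (6) is of order $d^{1/(4\beta+2)}r+dr^2$ and requires only $dr^2L^{2\kappa}\le c$.

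Thresholding $\hat\Theta$ recovers the support.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, let $\psi$ be the right side of (6). With probability at least $1-n^{-\gamma}$,*
$$\{(j,k):j\ne k,\ |\hat\Theta_{jk}(\omega)|>\psi\}=\{(j,k):j\ne k,\ \Theta_{jk}(\omega)\ne0\}$$
*simultaneously at every $\omega$ where all nonzero off-diagonal entries exceed $2\psi$ in modulus.*

For the lower bound, let $\mathcal P(d,M)$ be the class of processes satisfying Assumptions 3.1 and 3.2 for which each column of each $\Theta(\omega)$ has at most $d$ nonzero entries and $\ell_1$ norm at most $M$.

**Theorem 3.3.** *Let $\vartheta\ge1/2$, $\mathcal K\ge4$, $\Lambda_{\min}\le1/(8\pi)$, $\Lambda_{\max}\ge1$ and $\varrho>0$. Suppose that*
$$d\ge3,\qquad40\le M\le40\sqrt d,\qquad Mr\le1,\qquad p\ge n^\varrho\vee d^{2+\varrho}.$$
*For all sufficiently large $n$, every estimator $\bar\Theta$ satisfies*
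$$\sup_{\mathcal P(d,M)}\mathbb P\Bigl[\max_{j\ne k}|\bar\Theta_{jk}-\Theta_{jk}(0)|\ge c\bigl\{M^{1/(2\beta+1)}r+M\sqrt{L/n}+\min(dr^2,Mr)\bigr\}\Bigr]\ge\frac13.$$
*Over the Gaussian members of $\mathcal P(d,M)$, the same holds without the middle term.*

**Remark 3.3.** Without an $\ell_1$ restriction, Theorems 3.2 and 3.3 apply with $M\asymp\sqrt d$. For $p$ polynomial in $n$, and up to logarithms, the minimax rate is then
$$d^{1/(4\beta+2)}n^{-\beta/(2\beta+1)}+\sqrt{d/n}+dn^{-2\beta/(2\beta+1)}.$$
The sample size needed for consistency is $d^{1+1/(2\beta)}$, again up to logarithms.

The middle term dominates exactly when $n^{1/(2\beta)}\ll d\ll n^{(2\beta-1)/(2\beta+1)}$. This range is nonempty if and only if $\beta>(1+\sqrt2)/2$. For $\beta<(1+\sqrt2)/2$, the upper and lower bounds match up to constants under (5), and non-Gaussianity costs nothing. For $\beta>(1+\sqrt2)/2$, it costs a power of $n$ inside that range.

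## 4. Conclusion

Under componentwise physical dependence and a bounded spectrum, the entrywise error of spectral precision matrix estimation has three unavoidable sources. They are smoothing bias amplified by a column of large $\ell_1$ norm, rare shocks shared by many components, and edges too weak to detect. Algorithm 1 attains the resulting rate without irrepresentability.

Some gaps remain. We have not determined the exact logarithmic factors in (5) or in the middle term of (6), and (5) confines $\log p$ to a smaller power of $n$ than the SGLASSO theory does. The lower bound requires $\vartheta\ge1/2$, and we do not claim that the auxiliary bounds (7) are optimal. The procedure adapts to $d$ and $M$, but its tuning uses the constants in the two assumptions.

## Supplementary Material

### S1. Auxiliary inequalities

Fix $q=q_0L$ with a large constant $q_0\ge2$. By Markov's inequality, $|W|\le e\|W\|_q$ except with probability $(np)^{-q_0}$. Moment bounds of order $q$ therefore give simultaneous bounds for any fixed power of $np$ random variables.

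We use two published inequalities, applied to real and imaginary parts. For martingale differences $\xi_i$ and $k\ge2$, Rio (2009) gives
$$\Bigl\|\sum\xi_i\Bigr\|_k\le C\sqrt k\Bigl(\sum\|\xi_i\|_k^2\Bigr)^{1/2}.\tag{S1}$$
For independent centered variables, Theorem 4.1 of Pinelis (1994) bounds the same norm by $C\sqrt k(\sum\|\xi_i\|_2^2)^{1/2}+Ck\|\max_i|\xi_i|\|_k$. Splitting into residue classes, we obtain, for at most $n$ centered 3-dependent variables and $k\in\{q,2q\}$,
$$\Bigl\|\sum\xi_i\Bigr\|_k\le C\sqrt L\Bigl(\sum\|\xi_i\|_2^2\Bigr)^{1/2}+CL\max_i\|\xi_i\|_k.\tag{S2}$$

Let $\mathbb E_F$ integrate out the innovations indexed by $F$. Revealing these one at a time and using (S1) gives, for $2\le k\le2q$,
$$\tfrac12\|W-W^F\|_k\le\|W-\mathbb E_FW\|_k\le C\sqrt L\Bigl(\sum_{l\in F}\|W-W^{\{l\}}\|_k^2\Bigr)^{1/2}.\tag{S3}$$

Write $S_I(v)=v^*S_I$ and $\delta_t(v)=\sum_j|v_j|\delta_{t,2q,j}$. Then $\delta_t(v)=0$ for $t<0$, and $\sum_{t\ge l}\delta_t(v)\le CL^\vartheta\|v\|_1(l+1)^{-\beta}$. By (S3) and Young's convolution inequality,
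$$\|S_I(v)-\mathbb E_FS_I(v)\|_{2q}+\|S_I(v)-S_I(v)^F\|_{2q}\le C\sqrt{L|I|}\sum_{t\in I-F}\delta_t(v),\tag{S4}$$
where $I-F$ is the set of differences. Assumption 3.2, and (S4) with $F=\mathbb Z$, give respectively
$$\|S_I(v)\|_2\le C\sqrt{|I|}\,\|v\|_2,\qquad\|S_I(v)\|_{2q}\le CL^{\vartheta+1/2}\sqrt{|I|}\,\|v\|_1.\tag{S5}$$

For an interval $I$, let $\tilde S_I(v)$ be the conditional expectation of $S_I(v)$ given the innovations in $I$ and at the $|I|$ preceding times. It also satisfies (S5), and (S4) yields
$$\|S_I(v)-\tilde S_I(v)\|_{2q}\le CL^{\vartheta+1/2}\|v\|_1|I|^{1/2-\beta}.\tag{S6}$$

**Lemma S1.** *If $\|v\|_2\le\mu$ and $|I|=l\le n$ is a power of two, then*
$$\|S_I(v)\|_{2q}\le CL^a\bigl\{\sqrt l\,(1+\|v\|_1l^{-\beta})+\|v\|_1\bigr\}.$$

*Proof.* Partition $I$ into intervals $J$ of length $2^i$. Put $Q_i=\sum_J\tilde S_J(v)$ and $Q_{-1}=0$. For $i\ge1$, the difference $Q_i-Q_{i-1}$ is the sum of the variables
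$$\tilde S_J(v)-\tilde S_{J'}(v)-\tilde S_{J''}(v),$$
where $J'$ and $J''$ are the halves of $J$. These variables are centered and 1-dependent. By (S5), their $L^2$ norms are at most $C2^{i/2}$. Since $S_J=S_{J'}+S_{J''}$, (S6) bounds their $L^{2q}$ norms by $CL^{\vartheta+1/2}\|v\|_12^{i(1/2-\beta)}$. The summands of $Q_0$ obey the same bounds by (S5). Hence (S2) gives
$$\|Q_i-Q_{i-1}\|_{2q}\le C\sqrt{Ll}+CL^{\vartheta+3/2}\|v\|_1(1\vee l^{1/2-\beta}).$$
Sum over the at most $CL$ levels and apply (S6) to $I$. ∎

In particular, under (3), each block $I$ of length $m$ satisfies
$$\|S_I(u)\|_{2q}\le CL^a(\sqrt m+A),\qquad\|S_I(v)\|_{2q}\le CL^a(\sqrt m+B).\tag{S7}$$

**Lemma S2.** *In the setting of Theorem 3.1(ii), any blocks $I,I'$ among $I_0,\dots,I_{K+1}$ satisfy*
$$\|S_I(u)S_{I'}(v)\|_2\le C\sqrt m\,(\sqrt m+L^aA).$$

*Proof.* By (3), $m\ge L^{\kappa/\beta}\ge L^{2a}$. Let $b$ be the largest power of two not exceeding $mL^{-2a}$. Then $m/b\le2L^{2a}$ and $Bb^{-\beta}\le CL^{-3a}$.

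Refine the block grid into consecutive intervals $H_i$, $i\in\mathbb Z$, of length $b$. Put $x_i=\tilde S_{H_i}(u)\mathbf 1\{H_i\subseteq I\}$ and $y_i=\tilde S_{H_i}(v)\mathbf 1\{H_i\subseteq I'\}$. By (S6) and the triangle inequality,
$$\Bigl\|S_I(u)-\sum x_i\Bigr\|_4\le C\sqrt m\,L^{-a}A/B,\qquad\Bigl\|S_{I'}(v)-\sum y_i\Bigr\|_4\le C\sqrt m\,L^{-a}.$$
By (S7), replacing the product by $\sum x_i\sum y_i$ therefore costs at most $C(m+A\sqrt m)$ in $L^2$.

Split both sums by residue modulo 3 and fix one class in each. Pair $x_i$ with the unique $y_{i'}$ in the second class for which $|i-i'|\le1$. Distinct pairs depend on disjoint sets of innovations, so they are independent. Expanding the product and using the Cauchy–Schwarz inequality,
$$\mathbb E\Bigl|\sum x_i\sum y_{i'}\Bigr|^2\le3\sum\mathbb E|x_i|^2\sum\mathbb E|y_{i'}|^2+\sum\mathbb E|x_iy_{i'}|^2.$$
The first term is at most $Cm^2$ by (S5). For the second, Hölder's inequality and interpolation give
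$$\|x_iy_{i'}\|_2\le\|x_i\|_{2q}\,\|y_{i'}\|_2^{1-2/q}\,\|y_{i'}\|_4^{2/q}\le CL^a(\sqrt b+A)\sqrt b.$$
Here we used Lemma S1, (S5) and $(L^{\vartheta+1/2}B)^{2/q}\le C$, which holds because $B\le n^\beta$. There are at most $m/b$ nonzero terms. Their sum is at most $CmL^{2a}(b+A^2)\le C(m^2+mL^{2a}A^2)$. ∎

### S2. Proof of Theorem 3.1

*Part (i).* Let $\mathcal H_t=\sigma(\varepsilon_k:k\le t)$, and define
$$D_t=\mathbb E(X_t\mid\mathcal H_0)-\mathbb E(X_t\mid\mathcal H_{-1}),\qquad D(\omega)=(2\pi)^{-1/2}\sum_{t\ge0}D_te^{-\mathrm it\omega}.$$
Then $\|D_{t,j}\|_2\le\delta_{t,2,j}$. Orthogonality of martingale differences gives $\Gamma(l)=\sum_t\mathbb ED_{t+l}D_t^\top$, and hence $f=\mathbb EDD^*$.

Put $D'=V_{\lceil m/2\rceil}D$ and $R=D-D'$. Assumption 3.1 gives $\|R_j(\omega)\|_2\le Cm^{-\beta}$. For a unit vector $x$ we have $\|x^*D(\omega)\|_2\le\Lambda_{\max}^{1/2}$, so $\|x^*D'(\omega)\|_2\le3\Lambda_{\max}^{1/2}$. Consequently the rows of
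$$U_0=\tfrac12\,\mathbb E\,R(D+D')^*$$
have Euclidean norm at most $Cm^{-\beta}$, by the Cauchy–Schwarz inequality.

Now $f=\mathbb ED'D'^*+U_0+U_0^*$. The first term is a trigonometric polynomial of degree at most $m$, so $V_m$ fixes it. Thus $V_mf-f=U+U^*$ with $U=V_mU_0-U_0$. The row bound for $U$ is at most four times that for $U_0$.

The same representation gives $\|D_j(\omega)-D_j(\omega')\|_2\le C(l|\omega-\omega'|+l^{-\beta})$ for every $l\ge1$. Optimizing over $l$, we record that
$$\|f(\omega)-f(\omega')\|_{\max}\le C|\omega-\omega'|^{\beta/(1+\beta)}.\tag{S8}$$

*Part (ii).* Write $u^*\hat fv=(4\pi Km)^{-1}\sum_{i=1}^K\xi_i$. Each $\xi_i$ is a sum of six products $S_I(u)\overline{S_{I'}(v)}$ with blocks $I,I'\subseteq J_i$. We apply the decomposition of Liu, Xiao and Wu (2013) at the level of blocks.

Extend the block grid to $\mathbb Z$ and let $\xi_{i,h}=\mathbb E(\xi_i\mid\varepsilon_k:k\ge\min I_{i-h})$. Then, in $L^q$,
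$$\xi_i=\xi_{i,2}+\sum_{h\ge3}(\xi_{i,h}-\xi_{i,h-1}).$$
The $\xi_{i,2}$ are 3-dependent. By (S2), (S7) and Lemma S2,
$$\Bigl\|\sum_i(\xi_{i,2}-\mathbb E\xi_i)\Bigr\|_q\le C\sqrt{LKm}\,(\sqrt m+L^aA)+CL^{2a+1}(\sqrt m+A)(\sqrt m+B).$$
Since $Km\asymp N$, the second condition in (3) lets the first term absorb the second.

For fixed $h\ge3$, the variables $\xi_{i,h}-\xi_{i,h-1}$ are martingale differences as $i$ decreases. Their $L^q$ norms are at most $\|\xi_i-\xi_i^{I_{i-h}}\|_q$. By (S4) and (S7), this is at most
$$CL^{a+1/2}\sqrt m\sum_{(h-2)m<t<(h+2)m}\bigl\{\delta_t(u)(\sqrt m+B)+\delta_t(v)(\sqrt m+A)\bigr\}.$$
The sum of these bounds over $h\ge3$ is at most
$$CL^{2a}Bm^{-\beta}\sqrt m\,(\sqrt m+A)\le C\sqrt m\,(\sqrt m+A).$$
By (S1), the terms with $h\ge3$ contribute at most $C\sqrt{LKm}(\sqrt m+A)$. Dividing by $Km$ and applying Markov's inequality proves (4).

For a Gaussian process, the first bound in (S5) implies that both norms in (S7) are at most $C\sqrt{Lm}$ and that $\|\xi_i\|_2\le Cm$. The same argument then gives (4) without $L^aA$. ∎

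### S3. Proofs of Theorem 3.2 and Corollary 3.1

Steps 1–4 concern grid frequencies. The number of frequencies, coordinates, segments, blocks and block lengths is bounded by a fixed power of $np$. We take $q_0$ large enough that all the bounds below hold together with probability at least $1-n^{-\gamma}$.

*Step 1: condition (3).* For $1\le B\le\bar M$ and $m=m(B)$,
$$Bm^{-\beta}\le B^{1/(2\beta+1)}r\le L^{-\kappa},\qquad\sqrt{mL/n}\le\sqrt2\,B^{1/(2\beta+1)}r.\tag{S9}$$
It follows that $m+\bar M^2\le3nL^{-2\kappa-1}$. Also $\bar M\le m(1)^\beta L^{-\kappa}$, $N_\nu\ge cnL^{-2}$ and $2\kappa\ge4a+5$. For large $n$, condition (3) therefore holds in the two cases we need:

- on segments $\nu\le T$, with $m=m(1)$, $A=1$ and $B=\bar M$;
- on the last segment, with $m=m(\hat M)$ and $A=B=\hat M\le\bar M$.

*Step 2: dependence between segments.* Consider a segment of length $N$, and let $F$ be the set of all times before its gap. A prime will denote replacement of the innovations in $F$ by independent copies. The primed process has the original law and is independent of everything computed from earlier segments. Theorem 3.1(ii) and (S7) apply to it conditionally on those quantities.

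Suppose first that $\nu\le T$. For $l\in F$, (S5) gives
$$\|\hat f_{jk}-\hat f_{jk}^{\{l\}}\|_q\le CN^{-1}L^{\vartheta+1/2}\sqrt m\sum_t\{\delta_{t-l}(e_j)+\delta_{t-l}(e_k)\},$$
where $t$ ranges over the segment. All these lags exceed $N$. By (S3) and Young's inequality,
$$\|\hat f-\hat f'\|_{\max}\le CL^{2a}N^{-\beta}\sqrt{m/N}.$$
Since $\|v_{\nu-1}\|_1\le m^\beta L^{-\kappa}$, we obtain $\|(\hat f-\hat f')v_{\nu-1}\|_\infty\le C\sqrt{m/N}$. Apply (4) to $\hat f'$ with $u=e_k$, noting that $L^a\le\sqrt m$. This yields
$$\|(\hat f_\nu-V_mf)v_{\nu-1}\|_\infty\le C\sqrt{mL/N_\nu}\le Cw_\nu r.\tag{S10}$$

On the last segment, put $B=\hat M$ and let $u,v$ be columns of $P$. Applying (S4) to each coordinate, for every possible block length, gives $\|S_I-S_I'\|_\infty\le CL^a\sqrt m\,N^{-\beta}$ for all blocks. Thus
$$|S_I(u)-S'_I(u)|\le CL^aB\sqrt m\,N^{-\beta}\le C\sqrt m,\qquad|S_I'(u)|\le CL^a(\sqrt m+B),$$
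and likewise for $v$. It follows that
$$|u^*(\hat f-\hat f')v|\le CL^{2a}BN^{-\beta}\bigl(1+B/\sqrt m\bigr).\tag{S11}$$
Here $N\asymp n$ and $m/n\le2L^{-2\kappa}$. Since $\kappa\beta\ge a$, we have $L^{2a}BN^{-\beta}\le CBm^{-\beta}$. If $\beta\le1/2$, then $B\le\sqrt m$, so this bounds all of (S11). If $\beta>1/2$, the remaining part satisfies
$$L^{2a}B^2N^{-\beta}m^{-1/2}\le B(m/N)^\beta m^{-1/2}\le B/\sqrt N.$$

Theorem 3.1(i) gives $|u^*(V_mf-f)v|\le CBm^{-\beta}$. Combining these bounds with (4) and (S9),
$$\|P^*(\hat f_{T+1}-f)P\|_{\max}\le C\bigl\{\hat M^{1/(2\beta+1)}r+L^a\hat M\sqrt{L/n}\bigr\}.\tag{S12}$$
In the Gaussian case $|S'_I(u)|\le C\sqrt{Lm}$. The term $B/\sqrt m$ then disappears from (S11), and the last term disappears from (S12).

*Step 3: the iteration.* Fix $j$, and write $\theta=\Theta e_j$, which lies in $\mathcal C$ by (5). Put
$$\eta=\Lambda_{\max}^{-1},\qquad\rho=1-\eta\Lambda_{\min},\qquad\sigma^2=\sum_k\min(\tau^2,|\theta_k|^2).$$
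Let $U$ be the matrix in Theorem 3.1(i) for $m(1)$. Its row bound gives
$$\|Uv\|_\infty\le Cr\|v\|_2,\qquad\|U^*v\|_2\le Cr\|v\|_1.$$
The vector being thresholded in (2) equals $\theta+g_\nu+z_\nu$, where
$$g_\nu=(I-\eta f)(v_{\nu-1}-\theta)-\eta U^*v_{\nu-1},\qquad z_\nu=-\eta(\hat f_\nu-V_mf)v_{\nu-1}-\eta Uv_{\nu-1}.$$
The constant in (S10) does not depend on $c_\tau$, because every iterate lies in $\mathcal C$. So $\|z_\nu\|_\infty\le w_\nu\tau$ for large $c_\tau$. For the same reason, $\alpha_\nu:=\|g_\nu\|_2\le C_1$ with $C_1$ independent of $c_\tau$.

For complex numbers $x,z,g$ with $|z|\le\lambda$, we have
$$|\operatorname{soft}_{2\lambda}(x+z+g)-x|\le|g|+3\min(\lambda,|x|),$$
$$|\operatorname{soft}_{2\lambda}(x+z+g)|\le|x|+(|g|-\lambda)_+\le|x|+|g|^2/(4\lambda).$$
The first inequality uses that soft thresholding is 1-Lipschitz. The projection $\Pi$ does not increase the distance to $\theta$. Nor does it increase the modulus of any coordinate, since otherwise restoring that coordinate would give a closer point of $\mathcal C$. Therefore
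$$\|v_\nu-\theta\|_2\le\alpha_\nu+3w_\nu\sigma,\qquad|v_{\nu,k}|\le|\theta_k|+|g_{\nu,k}|^2/(4\tau).\tag{S13}$$

Substituting in the definition of $g_{\nu+1}$, and taking $c_\tau$ large,
$$\alpha_{\nu+1}\le\rho\alpha_\nu+3w_\nu\sigma+Cr\Bigl(\|\theta\|_1+\frac{C_1\alpha_\nu}{4\tau}\Bigr)\le\bar\rho\,\alpha_\nu+3w_\nu\sigma+Cr\|\theta\|_1,$$
where $\bar\rho=(1+\rho)/2$. Now $\bar\rho^{T-1}\le2/n$, $\sum_{\nu<T}\bar\rho^{T-1-\nu}w_\nu\le C$ and $\|\theta\|_1\ge\Lambda_{\max}^{-1}$. Iterating gives
$$\alpha_T+\|\hat\theta_j-\theta\|_2\le C(\sigma+r\|\theta\|_1).\tag{S14}$$

Let $d_j$ be the support size of $\theta$. We have $\sigma^2\le\min(d_j\tau^2,M\tau)$, $\|\theta\|_1\le\min(\mu\sqrt{d_j},M)$ and $Mr\le1$. Hence (S14) implies
$$\alpha_T^2+\|\hat\theta_j-\theta\|_2^2\le C\min(d_jr^2,Mr).\tag{S15}$$
The second inequality in (S13) then gives
$$\|\hat\theta_j\|_1\le M+\frac{\alpha_T^2}{4\tau}\le CM,\qquad\|\hat\theta_j-\theta\|_1\le\sqrt{d_j}\,\|\hat\theta_j-\theta\|_2+\frac{\alpha_T^2}{4\tau}\le Cd_jr.\tag{S16}$$

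*Step 4: the correction.* Direct expansion shows that
$$\hat\Theta-\Theta=-(P-\Theta)^*f(P-\Theta)-P^*(\hat f_{T+1}-f)P.$$
By (S15), the entries of the first term are at most $C\min(dr^2,Mr)$ in modulus. The second term is bounded by (S12), with $\hat M\le CM$ by (S16). This proves (6) on the grid.

Summing (S15) over $j$ gives the Frobenius bound. Since $\check\Theta-\Theta$ is Hermitian, (S16) gives
$$\|\check\Theta-\Theta\|_2\le\|\check\Theta-\Theta\|_1\le2\|P-\Theta\|_1\le Cdr.$$

*Step 5: all frequencies.* Let $\omega'$ be the grid point nearest to $\omega$. By (S8) and $M^2\le n$,
$$\|\Theta(\omega)-\Theta(\omega')\|_{\max}\le M^2\|f(\omega)-f(\omega')\|_{\max}\le C/n\le Cr.$$
This difference has at most $2d$ nonzero entries per column and at most $p+2s$ in total. All three bounds therefore extend to $[-\pi,\pi]$. Corollary 3.1 follows from (6) and the triangle inequality. ∎

### S4. Proof of Theorem 3.3

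*A family of processes.* A *group* consists of two hub coordinates and $\ell\le d-2$ leaf coordinates. Let $x$ and $y$ be the indicator vectors of the hubs and of the leaves, normalized to unit length. On the group, define
$$X_t=\zeta_t+y\bigl(h_0\,x^\top\zeta_t+\delta Z_t+\sqrt\ell\,\xi_t\bigr),\qquad Z_t=\frac1m\sum_{l=1}^mx^\top\zeta_{t-l}.$$
The $\zeta_t$ are independent standard Gaussian vectors. Independently of them, the $\xi_t\in\{0,\pm1\}$ are i.i.d. and symmetric, with $\mathbb E\xi_t^2=\lambda/\ell$ and $0\le\lambda\le1$. Different groups are independent, and all remaining coordinates are independent standard Gaussian white noise.

Put $h(\omega)=h_0+\delta m^{-1}\sum_{l=1}^me^{-\mathrm il\omega}$ and $\Phi=I+hyx^\top$. Then $2\pi f=\Phi(I+\lambda yy^\top)\Phi^*$ and $\Phi^{-1}=I-hyx^\top$. Hence, on the group,
$$\Theta=2\pi\Bigl\{I-yy^\top+\frac{(y-\bar hx)(y-\bar hx)^*}{1+\lambda}\Bigr\}.$$
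The entry of $\Theta(0)$ joining the two hubs is
$$\pi(h_0+\delta)^2/(1+\lambda).\tag{S17}$$

The process belongs to $\mathcal P(d,M)$ provided that
$$0\le h_0,\delta\le\tfrac14,\qquad\delta\le\tfrac14\sqrt\ell\,(2m)^{-\beta},\qquad(h_0+\delta)\sqrt\ell\le M/14.\tag{S18}$$
Indeed, the singular values of $\Phi$ lie in $[1/2,3/2]$, which gives Assumption 3.2. The column sums of $|\Theta|$ are at most $20+7|h|\sqrt\ell\le M$. Finally, $\delta_{0,q,j}\le\frac54\sqrt{2q}+2$, while $\delta_{t,q,j}\le\sqrt{2q}\,\delta/(m\sqrt\ell)$ for $1\le t\le m$ and $\delta_{t,q,j}=0$ for $t>m$. Thus
$$(l+1)^\beta\sum_{t\ge l}\delta_{t,q,j}\le\tfrac32\sqrt{2q}+2\le4\sqrt q\qquad\text{for all }q\ge2.$$

It suffices to prove the lower bound for each term separately. Below, $c_1>0$ is a sufficiently small constant. Note that $L\le(1+1/\varrho)\log p$.

*The first term.* Take $\ell=\min(d-2,\lfloor M^2/49\rfloor)\asymp M^2$, and form $G=\lfloor p/(\ell+2)\rfloor\ge\lfloor\sqrt p\rfloor$ groups. Under $\mathbb P_0$, every group has $h_0=1/4$ and $\delta=\lambda=0$. Under $\mathbb P_i$, group $i$ instead has
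$$m=\lceil(\ell n/L)^{1/(2\beta+1)}\rceil,\qquad\delta=c_1\sqrt\ell\,m^{-\beta}\asymp M^{1/(2\beta+1)}r.$$
Since $\delta\le c_1Mr\le c_1$, (S18) holds.

Reveal the entire hub series, whose law is the same under all hypotheses. Conditionally on it, the two laws are Gaussian with identity covariance, and their means at time $t$ differ by $\delta Z_ty$. As $\mathbb EZ_t^2=1/m$,
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le n\delta^2/(2m)\le c_1^2L.$$
By Fano's inequality, the index $i\in\{1,\dots,G\}$ cannot be identified with error probability below $1/2$. By (S17), any two of these hypotheses differ by at least $\pi\delta/2$ in an off-diagonal entry. This proves the first bound.

*The second term.* Use the same groups with $h_0=1/4$ and $\delta=0$. Let $\lambda=1/2$ in every group under $\mathbb P_0$. Under $\mathbb P_i$, increase it in group $i$ by $c_1\sqrt{\ell L/n}\le c_1Mr\le c_1$.

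The observations are the same function of $(\zeta,\xi)$ under all hypotheses. Bounding the Kullback–Leibler divergence of the laws of $\xi_t$ by their chi-square divergence gives
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le n\cdot4\ell\Bigl(\frac{c_1\sqrt{\ell L/n}}{\ell}\Bigr)^2=4c_1^2L.$$
By (S17), the separation is of order $\sqrt{\ell L/n}\asymp M\sqrt{L/n}$. Fano's inequality applies as before.

*The third term.* We use a sparse mixture, in the manner of Ren et al. (2015). Take a single group with $h_0=\lambda=0$ and
$$\ell=\min(d-2,\lfloor M/r\rfloor),\qquad m=\lceil r^{-1/\beta}\rceil,\qquad\delta=c_1\sqrt\ell\,m^{-\beta}.$$
Then $\delta\le c_1\sqrt{Mr}$ and $\delta\sqrt\ell\le c_1M$, so (S18) holds. Fix the hubs. Choose one leaf uniformly and independently from each of $\ell$ disjoint sets of $k=\lfloor(p-2)/\ell\rfloor$ other coordinates. We compare the resulting mixture with standard Gaussian white noise.

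Given the hub series, each chosen leaf has a mean shift of squared length
$$Q=\frac{\delta^2}{\ell}\sum_{t=1}^nZ_t^2,\qquad\mathbb EQ=c_1^2nm^{-2\beta-1}\le c_1^2L.$$
For two independent leaf sets $\mathcal L$ and $\mathcal L'$, the conditional chi-square divergence satisfies
$$1+\chi^2=\mathbb E\bigl(e^{Q|\mathcal L\cap\mathcal L'|}\mid Q\bigr)=\Bigl(1+\frac{e^Q-1}k\Bigr)^\ell\le\exp(\ell e^Q/k).$$
With probability at least $0.9$ we have $Q\le10c_1^2L$. Also $\ell/k\le2p^{-\varrho/(2+\varrho)}$ for large $n$. For small $c_1$, the total variation distance is therefore at most $0.1+o(1)$.

The hub entry is zero under white noise. Under every alternative it equals $\pi\delta^2\asymp\min(dr^2,Mr)$. Le Cam's two-point argument gives the third bound with probability at least $1/3$.

The first and third constructions are Gaussian, which proves the last assertion. ∎

### S5. The inequalities in Remark 3.2

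Let $\mathcal S_j$ and $\mathcal T_j$ denote columns, and note that $\|\Theta\|_1\le\|\mathcal T\|_1$. The matrix $\Xi$ represents the map $V\mapsto\mathcal SV\mathcal S$.

The matrix $\mathcal T_je_j^\top$ is supported on $\mathcal A$ and is mapped to $e_j\mathcal S_j^\top$. Since $\Xi_{\mathcal{AA}}^{-1}$ is symmetric, $\|\mathcal T_j\|_1\le\phi_\Xi\|\mathcal S_j\|_1$. Hence $M\le\phi_{\mathcal S}\phi_\Xi$.

Now assume irrepresentability and equal diagonal entries, so that $|\mathcal S_{ij}|\le\mathcal S_{jj}$ for all $i,j$. Let $J$ be the support of $\mathcal T_j$. Choose $v$ supported on $J$ with $(\mathcal Sv)_J=\operatorname{sign}(\mathcal T_j)_J$. Then $v_j=\mathcal T_j^\top\mathcal Sv=\|\mathcal T_j\|_1$.

The matrix $ve_j^\top$ is supported on $\mathcal A$, and its image $(\mathcal Sv)\mathcal S_j^\top$ attains its largest modulus in column $j$. Irrepresentability forces any position of largest modulus to lie in $\mathcal A$. The largest modulus is therefore $\mathcal S_{jj}$, and $\|\mathcal T_j\|_1=v_j\le\phi_\Xi\Lambda_{\max}$. ∎
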